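# GENERIC EXACTNESS OF THE METHOD OF MOMENTS FOR NONCONVEX VARIATIONAL PROBLEMS UP TO DIMENSION EIGHT, AT AN ORDER LINEAR IN THE RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semidefinite programs proposed by Meziat, Roubíček and Patiño for scalar variational problems with a coercive polynomial integrand. They involve a finite-element mesh, a relaxation order $\kappa$, and the radius $\varrho\ge1$ of a ball assumed to support an optimal discrete Young measure. Convergence as $\kappa\to\infty$ was known for a fixed mesh and radius. We prove that, in dimensions $n\le 8$ and for $x$-independent integrands outside an algebraic hypersurface, the program is exact as soon as $\kappa\ge C\varrho$, and each of its solutions then yields an optimal Young measure. The constant $C$ is independent of the mesh, the boundary data and the lower-order term. Linear growth in $\varrho$ is necessary unless the lowest order is already exact. The dimension eight is optimal: for $n\ge9$ and each even degree at least four, there is an open set of integrands for which no order is exact for all affine boundary data. For arbitrary coercive polynomial integrands, a nonnegative lower-order term and $\kappa\ge C\varrho$, we bound the error by $C(\varrho/\kappa)^2$, uniformly over meshes on which the minimal energy is bounded.

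**Key Words.** Relaxed variational problems, method of moments, finite convergence, convex envelopes, degenerate minima.

**AMS Subject Classification:** 49J45, 65K10, 90C22, 14P10.

## 1 INTRODUCTION

Minimizing sequences of a nonconvex integral functional typically oscillate, and their limits are described by Young measures [20]. When the integrand is polynomial in the gradient, the energy depends on only finitely many moments of these measures, which opens the way to semidefinite programming. We consider the problem

$$(\mathscr P)\qquad\begin{cases}\text{Minimize}&\displaystyle\int_\Omega\varphi_1(x,\nabla u(x))+\varphi_0(x,u(x))\,\mathrm dx,\\ \text{subject to}&u\in W^{1,2k}(\Omega),\quad u|_{\partial\Omega}=u_{\rm D},\end{cases}$$

on a bounded polyhedral Lipschitz domain $\Omega\subset\mathbb R^n$. Here $\varphi_0,\varphi_1$ are Carathéodory functions, $\varphi_1(x,\cdot)$ is a polynomial of degree $2k$, and

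$$c_1|s|^{2k}-c_2\le\varphi_1(x,s)\le c_2\langle s\rangle^{2k},\qquad|\varphi_0(x,u)|\le a_0(x)+c_3|u|^q,\tag{1.1}$$

where $\langle s\rangle:=(1+|s|^2)^{1/2}$, $c_i>0$, $a_0\in L^1(\Omega)$ and $1\le q<\infty$.

Meziat, Roubíček and Patiño [17] discretize the Young-measure relaxation of $(\mathscr P)$ on a mesh of size $d$. They confine the measures to a sufficiently large ball of radius $\varrho=\varrho_d$ and apply Lasserre's relaxation [14] of order $\kappa$ on each element. Their main result, [17, Proposition 3.8], says that the resulting values increase to the discrete relaxed minimum as $\kappa\to\infty$. It also says that a solution yields an optimal Young measure *if* it consists of true moments. This leaves open whether a finite order suffices, and how the order should change under refinement. Note that $\varrho_d$ cannot be expected to stay bounded when the limiting solution is not Lipschitz.

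Later work bears on these questions in two ways. The first concerns convergence of the hierarchy. Uniform approximation of convex envelopes was treated in [13], the rate $\kappa^{-2}$ on a ball was proved in [23], and the optimal worst-case rate $\kappa^{-4}$ was announced, with formal certificates, in [3]. After rescaling, [3, Theorem 2.10] bounds the present error by $C\varrho^{2k}\kappa^{-4}$. This tends to zero only if $\kappa/\varrho^{k/2}\to\infty$.

The second concerns finite convergence. It holds for a single generic polynomial program [18], for moment problems under nondegeneracy conditions [11], and for every single polynomial on a disc [22]. The bounds on the exact order in [10, 12] require nondegenerate, well separated minimizers. Here we need one order for *all* supporting hyperplanes of the integrand, and then degenerate minimizers do occur. For instance, the benchmark integrand of [17] is, after a rotation, $(|s|^2-1)^2+4s_2^2$. Its optimal atoms $(\pm\sqrt{1-a_2^2},a_2)$ merge at $(0,\pm1)$, where the Hessian is singular.

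The paper is organized as follows. Section 2 recalls the discrete problems. Section 3 contains the positive results, all for a radius that is large enough in the sense of [17].

- For every integrand satisfying (1.1) and $\varphi_0\ge0$, the error is $O((\varrho/\kappa)^2)$ for $\kappa\ge C\varrho$, as long as the discrete minima stay bounded (Proposition 3.1). Thus $\kappa/\varrho\to\infty$ suffices for convergence, whatever the degree.
- For a class of integrands which we call tame, the program is *exact* for $\kappa\ge C\varrho$, and its solutions yield optimal Young measures (Proposition 3.6). For $n\le8$, all coercive polynomials outside an algebraic hypersurface are tame (Proposition 3.7). Together these form our main result.

Section 4 shows that the main result is sharp in three respects. Linear growth in $\varrho$ is necessary unless the order $k$ is always exact. Exceptional integrands exist already for $n=2$. For $n\ge9$ and $k\ge2$ they contain an open set. Two estimates for polynomials on large cubes are proved in the Appendix.

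## 2 THE DISCRETE RELAXATION OF $(\mathscr P)$ AND ITS MOMENT FORM

Write $B_\varrho:=\{|s|\le\varrho\}$ and $K_\varrho:=[-\varrho,\varrho]^n$. Let $\Pi_l=\Pi_l(\mathbb R^n)$ be the space of polynomials of degree at most $l$. Let $\mathcal C\subset\Pi_{2k}$ be the open cone of *coercive* polynomials, meaning those whose part of degree $2k$ is positive definite. The letters $C,c$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

Let $\mathcal T_d$ be a triangulation of $\Omega$. Let $V_d$ be the set of continuous element-wise affine functions with trace $u_{\rm D}$, assumed nonempty. Denote by $\varphi_S\in\mathcal C$ the mean of $\varphi_1(x,\cdot)$ over $S\in\mathcal T_d$. The discrete relaxed problem is

$$(\mathscr{RP}_d)\qquad\begin{cases}\text{Minimize}&\displaystyle\sum_S|S|\int\varphi_S\,\mathrm d\nu_S+\int_\Omega\varphi_0(x,u)\,\mathrm dx,\\ \text{subject to}&u\in V_d,\quad\nu_S\text{ a probability measure with mean }\nabla u|_S.\end{cases}$$

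We call $\varrho\ge1$ *admissible* if $(\mathscr{RP}_d)$ has a solution with all $\nu_S$ supported in $B_\varrho$. This is the standing requirement on $\varrho_d$ in [17].

For $\kappa\ge k$, let $Q_\kappa(\varrho)$ be the cone of polynomials $\sigma_0+(\varrho^2-|s|^2)\sigma_1$, where $\sigma_0\in\Pi_{2\kappa}$ and $\sigma_1\in\Pi_{2\kappa-2}$ are sums of squares. We use the same notation for smaller orders. Clearly

$$Q_\kappa(\varrho)\,Q_{\kappa'}(\varrho)\subset Q_{\kappa+\kappa'}(\varrho),\qquad Q_\kappa(\varrho')\subset Q_\kappa(\varrho)\ \text{ for }\varrho'\ge\varrho.\tag{2.1}$$

Let $\mathcal L_\kappa(\varrho)$ be the set of linear functionals $L$ on $\Pi_{2\kappa}$ with $L(1)=1$ and $L\ge0$ on $Q_\kappa(\varrho)$. The latter condition says that the moment matrix and the localizing matrix of the numbers $L(s^\iota)$ are positive semidefinite. The program of [17] is therefore

$$(\mathscr{MP}_{d,\kappa})\qquad\begin{cases}\text{Minimize}&\displaystyle\sum_S|S|\,L_S(\varphi_S)+\int_\Omega\varphi_0(x,u)\,\mathrm dx,\\ \text{subject to}&u\in V_d,\quad L_S\in\mathcal L_\kappa(\varrho),\quad L_S(s)=\nabla u|_S.\end{cases}$$

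For $|\alpha|,|\beta|\le\kappa$, the cone $Q_\kappa(\varrho)$ contains $\varrho^{2|\alpha|}-s^{2\alpha}$ and $(s^\alpha\pm s^\beta)^2$. Hence $1$ is an interior point of it. Consequently $\mathcal L_\kappa(\varrho)$ is compact and, by separation,

$$F\in\Pi_{2\kappa}\setminus Q_\kappa(\varrho)\quad\Longrightarrow\quad L(F)\le0\ \text{ for some }L\in\mathcal L_\kappa(\varrho).\tag{2.2}$$

For admissible $\varrho$, the program $(\mathscr{MP}_{d,\kappa})$ thus has a solution, and $\min(\mathscr{MP}_{d,\kappa})\le\min(\mathscr{RP}_d)$.

For $\varphi\in\mathcal C$, let $\varphi^*$ be its convex conjugate. The convex envelope $\varphi^{**}(a)$ is the minimum of $\int\varphi\,\mathrm d\nu$ over probability measures with mean $a$, see [5]. Hence

$$\min(\mathscr{RP}_d)\le\sum_S|S|\,\varphi_S^{**}(\nabla u|_S)+\int_\Omega\varphi_0(x,u)\,\mathrm dx\qquad\text{for all }u\in V_d.\tag{2.3}$$

The polynomial
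$$f_{\varphi,\lambda}(s):=\varphi(s)-\lambda\cdot s+\varphi^*(\lambda)$$
has minimum $0$ and depends continuously on $(\varphi,\lambda)\in\mathcal C\times\mathbb R^n$. If $L(1)=1$, $L(s)=a$ and $\lambda\in\partial\varphi^{**}(a)$, then

$$L(\varphi)-\varphi^{**}(a)=L(f_{\varphi,\lambda}).\tag{2.4}$$

Large slopes $\lambda$ are handled by scaling. Put $\varphi^{[\vartheta]}(s):=\vartheta^{2k}\varphi(s/\vartheta)$, so that the limit $\varphi^{[0]}$ is the leading form of $\varphi$. For $\mathcal F\subset\mathcal C$ define

$$\mathcal X(\mathcal F):=\big\{f_{\varphi^{[\vartheta]},\lambda}:\ \varphi\in\mathcal F,\ (\vartheta,\lambda)\in(\{1\}\times B_1)\cup([0,1]\times\partial B_1)\big\}.$$

For $\varphi\in\mathcal F$, $\lambda\in\mathbb R^n$ and $r:=\max(1,|\lambda|^{1/(2k-1)})$, we have

$$f_{\varphi,\lambda}(s)=r^{2k}f(s/r)\quad\text{for some }f\in\mathcal X(\mathcal F).\tag{2.5}$$

By (2.1), the substitution $s\mapsto s/r$ preserves $Q_\kappa(\varrho)$. If $\mathcal F$ is compact, then $\mathcal X(\mathcal F)$ is a compact subset of $\mathcal C$. In that case the convex functions $\varphi^{**}$ are bounded in modulus by $C\langle s\rangle^{2k}$, so $r\le C\langle a\rangle$ whenever $\lambda\in\partial\varphi^{**}(a)$.

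## 3 CONVERGENCE AND EXACTNESS OF THE METHOD OF MOMENTS

### 3.1 Arbitrary integrands

**Proposition 3.1.** *There is $C=C(n,k,c_1,c_2)$ with the following property. Let $\varrho$ be admissible, let $\kappa\ge C\varrho$, and let $(u,L)$ solve $(\mathscr{MP}_{d,\kappa})$. Then*

$$0\le\min(\mathscr{RP}_d)-\min(\mathscr{MP}_{d,\kappa})\le C\Big(\frac\varrho\kappa\Big)^2\int_\Omega\langle\nabla u\rangle^{2k}\,\mathrm dx.$$

*If $\varphi_0\ge0$, the integral is at most $C(|\Omega|+|\min(\mathscr{RP}_d)|)$.*

*Proof.* Let $\mathcal F\subset\mathcal C$ be the compact set of polynomials obeying the bounds on $\varphi_1$ in (1.1). All $f\in\mathcal X(\mathcal F)$ satisfy $0\le f\le C_0\langle s\rangle^{2k}$ and $f+C_0\ge2c_0\langle s\rangle^{2k}$, with fixed $c_0,C_0>0$. By Lemma A.1, for $\kappa\ge C\varrho$ and $\varepsilon=C'(\varrho/\kappa)^2$, the cone $Q_\kappa(\varrho)$ contains

$$f+\varepsilon\langle s\rangle^{2k}\qquad\text{and}\qquad f+C_0-c_0\langle s\rangle^{2k}.$$

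Adding $\varepsilon/c_0$ times the second polynomial to the first shows that $f+\varepsilon C_0/c_0\in Q_\kappa(\varrho)$. By (2.4) and (2.5), with $a=\nabla u|_S$,

$$L_S(\varphi_S)\ge\varphi_S^{**}(a)-C(\varrho/\kappa)^2\langle a\rangle^{2k}.$$

Summation and (2.3) give the first claim. When $\kappa/\varrho$ is large enough, the right-hand side is at least $c\langle a\rangle^{2k}-C$, which gives the second. $\square$

### 3.2 Tame integrands

**Definition 3.2.** A zero $z$ of a nonnegative real-analytic function $f$ is *tame* if there are real-analytic coordinates $(t,y)$ centred at $z$ in which

$$f=|t|^2+h(y),\qquad h(y)=h_m(y)+O(|y|^{m+1}),$$

where $h_m$ is a positive definite form of degree $m$ and one of the following holds:

(a) $y$ is a single variable;

(b) $y\in\mathbb R^2$, $m=4$, and $h_4$ has no repeated complex linear factor.

A polynomial $\varphi\in\mathcal C$ is *tame* if all zeros of $f_{\varphi,\lambda}$ for $\lambda\in\mathbb R^n$, and all zeros of $f_{\varphi^{[0]},\lambda}$ for $\lambda\ne0$, are tame.

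By the Morse lemma with parameters [1], every isolated zero whose Hessian has corank at most one is of type (a).

In the next three lemmas, $f^\circ\in\mathcal C$ has minimum $0$ and only tame zeros. These are isolated, hence finite in number. "For $f$ near $f^\circ$" means for all $f\ge0$ in some neighbourhood of $f^\circ$ in $\Pi_{2k}$, and "bounded" means bounded independently of such $f$. A holomorphic function $G$ is called *real* if $G(\bar s)=\overline{G(s)}$.

The first lemma combines Hilbert's theorem on quartics with the versality theorem of singularity theory [1]. We prove the required case of the latter directly.

**Lemma 3.3.** *Each zero $z$ of $f^\circ$ has a complex neighbourhood on which every $f$ near $f^\circ$ equals $\sum_{j=1}^{n+2}G_j^2$, with bounded real holomorphic functions $G_j$.*

*Proof.* Use the coordinates $\xi=(t,y)$ of Definition 3.2. Let $\mathcal A$ be the Banach algebra of real power series in $\xi$ with absolutely summable coefficients. For a polynomial $H(y)$ of degree at most $m$ and $(v,w)\in\mathcal A^n$, put

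$$\Theta(H,v,w):=|t+v|^2+H(y+w)\in\mathcal A.$$

This map is smooth. Its derivative at $(h_m,0,0)$ is

$$(\dot H,\dot v,\dot w)\mapsto\dot H(y)+2t\cdot\dot v+\nabla h_m(y)\cdot\dot w.$$

The monomials of degree $m+1$ in $y$ lie in the polynomial ideal generated by $\nabla h_m$. This is obvious in case (a). In case (b), the cubics $\partial_1h_4$ and $\partial_2h_4$ are coprime. Hence $(w_1,w_2)\mapsto\nabla h_4\cdot w$ is injective on pairs of quadratic forms, and so maps them onto the six-dimensional space of quintic forms.

Every monomial in $\xi$ is divisible by some $t_i$, or is divisible by a monomial of degree $m+1$ in $y$, or is an admissible $\dot H$. So the monomials have preimages of uniformly bounded norm, and the derivative is surjective. By Graves' theorem [8], a $C^1$ map between Banach spaces is open at any point where its derivative is surjective. Thus $\Theta$ maps each neighbourhood of $(h_m,0,0)$ onto a neighbourhood of $|t|^2+h_m$.

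Put $F_f(t,y):=\delta^{-m}f(\delta^{m/2}t,\delta y)$, with $f$ expressed in the coordinates $\xi$. As $\delta\to0$, we have $F_{f^\circ}\to|t|^2+h_m$ in $\mathcal A$. For fixed small $\delta$, the map $f\mapsto F_f$ is linear, hence continuous. For $f$ near $f^\circ$ we may therefore write $F_f=\Theta(H,v,w)$, where the components of $(v,w)$ have norm at most $\frac12$, and $H$ is so close to $h_m$ that $H(y)>0$ for $|y|_\infty\ge\frac12$.

By Brouwer's theorem, the image of $[-1,1]^n$ under $\xi\mapsto\xi+(v,w)(\xi)$ contains $[-\frac12,\frac12]^n$. Since $f\ge0$, it follows that $H(y)\ge0$ for $|y|_\infty\le\frac12$ as well. A nonnegative univariate polynomial is a sum of two squares, and a nonnegative bivariate quartic is a sum of three [9]. The polynomials being squared have bounded coefficients because $H$ has. Substituting them into $\Theta$ proves the lemma. $\square$

Next we pass from analytic to polynomial identities. This is a uniform version, for our situation, of Scheiderer's local–global principle [21]. The use of the gradient ideal goes back to [19]. For nondegenerate minimizers, interpolation followed by a polynomial cut-off is also used in [10].

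**Lemma 3.4.** *There are $D\ge1$ and $c_0>0$ such that every $f$ near $f^\circ$ can be written as*

$$f=\sum_jp_j^2+\sum_{i=1}^nP_i^2\,(c_0+P_iE_i).\tag{3.1}$$

*The polynomials $p_j,P_i,E_i$ are bounded in number, degree and coefficients. Each $P_i$ is a monic polynomial of degree $D$ in $s_i$ alone and depends continuously on $f$. For $f=f^\circ$, all $P_i$ vanish at the real zeros of $f^\circ$.*

*Proof.* Let $z$ be a zero of $f^\circ$. Since $\nabla h_m$ has no nonzero complex root, $z$ is an isolated complex critical point of $f^\circ$. So $\mathbb R\{s-z\}/(\nabla f^\circ)$ is finite-dimensional, where braces denote convergent power series.

Regard the coefficients of $f$ as variables. The preparation theorem, in the form "a quasi-finite homomorphism of analytic algebras is finite" [16, Chapter III], shows that $\mathbb R\{s-z,f-f^\circ\}/(\nabla_sf)$ is a finite module over $\mathbb R\{f-f^\circ\}$. The Cayley–Hamilton theorem then gives monic polynomials $P_{z,i}(s_i)$ in the ideal $(\nabla_sf)$. They have the same degree for all $i$, and their coefficients are analytic in $f$. Set $P_i:=\prod_zP_{z,i}$. We write $|P|^2:=\sum_iP_i^2$, also for complex arguments.

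Near $z$, Lemma 3.3 gives $\nabla f=2\sum G_j\nabla G_j$. Hence $P=AG$ with a bounded real holomorphic matrix $A$. For small $c_0$, the binomial series defines a bounded symmetric square root of $I-c_0A^\top A$. Therefore

$$F:=f-c_0|P|^2=G^\top(I-c_0A^\top A)G$$

is again a sum of squares of bounded real holomorphic functions near $z$.

Let $P_i^\circ$ be $P_i$ for $f=f^\circ$. Let $U_i$ be a union of disjoint small discs of equal radius centred at its distinct complex roots. Then $U:=U_1\times\dots\times U_n$ is a disjoint union of polydiscs. We have just treated those centred at real zeros of $f^\circ$. At any other real centre, $f^\circ>0$ and $P^\circ=0$, so $F$ has a bounded real holomorphic square root on that polydisc. The remaining polydiscs form conjugate pairs. On one member of each pair use

$$F=\Big(\frac{F+1}2\Big)^2+\Big(\mathrm i\,\frac{F-1}2\Big)^2,$$

and on the other replace $\mathrm i$ by $-\mathrm i$. Altogether, $F=\sum_j\tilde G_j^2$ with bounded real holomorphic $\tilde G_j$ on a fixed neighbourhood of $\overline U$.

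For $f$ near $f^\circ$, the roots of $P_i$ stay in a fixed compact subset of $U_i$. Consider the Hermite interpolation operators

$$\mathcal I_iG(s):=\frac1{2\pi\mathrm i}\oint_{\partial U_i}G(s_1,\dots,\zeta,\dots,s_n)\,\frac{P_i(\zeta)^3-P_i(s_i)^3}{P_i(\zeta)^3\,(\zeta-s_i)}\,\mathrm d\zeta,$$

with $\zeta$ in the $i$-th place, and put $\mathcal I:=\mathcal I_1\cdots\mathcal I_n$. The operator $\mathcal I$ annihilates the ideal generated by $P_1^3,\dots,P_n^3$ among holomorphic functions, and $G-\mathcal IG$ belongs to that ideal. On polynomials, $\mathcal I$ gives the remainder of successive division by the $P_i^3$.

The polynomials $p_j:=\mathcal I\tilde G_j$ are real and have bounded degrees and coefficients. Moreover $\mathcal I(F-\sum p_j^2)=0$. Division by the monic polynomials $P_i^3$ therefore gives $F-\sum p_j^2=\sum P_i^3E_i$ with bounded $E_i$. This is (3.1). $\square$

The identity (3.1) does not involve the radius. We now turn it into a certificate of degree linear in $\varrho$.

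**Lemma 3.5.** *There is $C$ such that, for all $f$ near $f^\circ$, all $\varrho\ge1$ and all $\kappa\ge C\varrho$,*

$$f-\beta|P|^2\in Q_\kappa(\varrho)\quad\text{for some }\beta>0.$$

*Proof.* All constants below are independent of $f$ and $\varrho$. For any function $\psi$, multiplying (3.1) by $1-|P|^2\psi$ gives

$$f=\chi\sum_jp_j^2+\sum_iP_i^2R_i,\qquad\chi:=1-|P|^2\psi,\quad R_i:=\chi\,(c_0+P_iE_i)+\psi f.\tag{3.2}$$

Put $W:=1+|P|^2$, so that $W\asymp\langle s\rangle^{2D}$ on $\mathbb R^n$. We first take $\psi=b:=W^{-1}+\dots+W^{-l}$, for which $\chi=W^{-l}$. We claim that, for a suitable fixed $l$,

$$\chi\asymp\langle s\rangle^{-2lD},\qquad R_i\asymp\langle s\rangle^{2k-2D}\tag{3.3}$$

on $\mathbb R^n$. Only the second relation needs proof.

The sets $\{|P|\le1\}$ are uniformly bounded. So there is $\delta\in(0,1)$ with $|P_iE_i|\le c_0/2$ on $\{|P|\le\delta\}$. On this set $R_i\asymp1$ for each fixed $l$, because $f\ge0$.

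For $f$ near $f^\circ$, this set contains a fixed neighbourhood of the zeros of $f^\circ$. Outside it we therefore have $f\ge c\langle s\rangle^{2k}$, and also $W\ge1+\delta^2$. Since $|P_iE_i|\le CW^{l_0}$ for some $l_0$, a large $l$ gives

$$W^{-l}|c_0+P_iE_i|\le\tfrac12W^{-1}f$$

there. Then $\frac12f/W\le R_i\le(l+1)f/W$, which proves (3.3).

The function $b$ satisfies $|\partial^\alpha b|\le C_\alpha\langle s\rangle^{-|\alpha|}$ for all $\alpha$. Given $M$ and $\varepsilon>0$, Lemma A.2 provides a polynomial $\psi$ of degree at most $C(M,\varepsilon)\varrho$ with $|\psi-b|\le\varepsilon\langle s\rangle^{-M}$ on $K_\varrho$. In (3.2), $\chi$ and $R_i$ are affine in $\psi$, with bounded polynomials as coefficients. So for a fixed large $M$ and a fixed small $\varepsilon$, (3.3) persists on $K_\varrho$ for this polynomial $\psi$.

Let $\beta:=\frac12\min_i\min_{K_\varrho}R_i$, so that $R_i-\beta\asymp R_i$ on $K_\varrho$. By Lemma A.1, $\chi$ and all $R_i-\beta$ have certificates of order at most $C\varrho$. Now (3.2) gives the assertion. $\square$

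**Proposition 3.6.** *Let $\mathcal F\subset\mathcal C$ be a compact set of tame polynomials. There are a neighbourhood $\mathcal V$ of $\mathcal F$ and a constant $C$, both depending only on $\mathcal F$, with the following property. Let $\Omega$, $\mathcal T_d$, $u_{\rm D}$ and $\varphi_0$ be arbitrary, let all $\varphi_S$ lie in $\mathcal V$, let $\varrho$ be admissible, and let $\kappa\ge C\varrho$. Then:*

(i) $\min(\mathscr{MP}_{d,\kappa})=\min(\mathscr{RP}_d)$.

(ii) *For every solution $(u,L)$ of $(\mathscr{MP}_{d,\kappa})$, there are finitely supported probability measures $\nu_S$ on $B_\varrho$ such that $L_S(p)=\int p\,\mathrm d\nu_S$ for all $p\in\Pi_\kappa$, and $(u,\nu)$ solves $(\mathscr{RP}_d)$.*

*Proof.* Every element of the compact set $\mathcal X(\mathcal F)$ has only tame zeros. Cover this set by finitely many open neighbourhoods from Lemma 3.5. By continuity and compactness, they also cover $\mathcal X(\mathcal V)$ for some neighbourhood $\mathcal V$ of $\mathcal F$. Choose $C\ge2k$ larger than the finitely many constants from Lemma 3.5 and the corresponding numbers $2nD$.

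Let $(u,L)$ solve $(\mathscr{MP}_{d,\kappa})$. By (2.4), (2.5) and Lemma 3.5, on each element

$$L_S(\varphi_S)-\varphi_S^{**}(\nabla u|_S)\ge\beta\sum_iL_S(P_i^2)\ge0.\tag{3.4}$$

Here $\beta>0$ and the univariate polynomials $P_i(s_i)$ of degree $D$ depend on $S$. Summation and (2.3) give $\min(\mathscr{MP}_{d,\kappa})\ge\min(\mathscr{RP}_d)$. The reverse inequality holds by admissibility. This proves (i) and forces equality throughout (3.4).

Fix $S$. Since $L_S(P_i^2)=0$, the Cauchy–Schwarz inequality gives $L_S(P_ip)=0$ for $p\in\Pi_\kappa$. Let $\bar p$ be the remainder of $p$ on division by $P_1,\dots,P_n$, so that $\deg\bar p\le n(D-1)$. Division does not raise total degrees. Hence $\bar L(p):=L_S(\bar p)$ defines a functional on $\mathbb R[s]/(P_1,\dots,P_n)$ that agrees with $L_S$ on $\Pi_\kappa$. As $\kappa\ge2nD$, we have for every polynomial $p$

$$\bar L(p^2)=L_S(\bar p^2)\ge0,\qquad\bar L\big((\varrho^2-|s|^2)p^2\big)=L_S\big((\varrho^2-|s|^2)\bar p^2\big)\ge0.$$

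Factor out the kernel of the bilinear form $\bar L(pp')$. Multiplications by $s_1,\dots,s_n$ then become commuting symmetric operators $X_i$ on a finite-dimensional Euclidean space, with $\sum X_i^2\preceq\varrho^2I$. Their joint spectral measure at the vector $1$ is a finitely supported probability measure $\nu_S$ on $B_\varrho$ representing $\bar L$. Since $\kappa\ge2k$, the pair $(u,\nu)$ is feasible and has the same cost as $(u,L)$. By (i) it is optimal. $\square$

### 3.3 Generic integrands in dimensions up to eight

The codimensions found below agree with Vasil'ev's classification of degenerate minima of smooth functions [25]. We need them within polynomials of a fixed degree, so we count directly.

**Proposition 3.7.** *If $n\le8$, all non-tame elements of $\mathcal C$ lie in an algebraic hypersurface of $\Pi_{2k}$. In particular, the tame polynomials contain an open dense subset of $\mathcal C$ of full measure.*

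*Proof.* For $k=1$ all Hessians are positive definite, so let $k\ge2$. Outside the discriminant hypersurface, $\nabla\varphi^{[0]}$ has no nonzero complex root. Then $\nabla\varphi$ and $\nabla\varphi^{[0]}$ are proper on $\mathbb C^n$ and have finite fibres. All the zeros in Definition 3.2 are then isolated, and only those with Hessian corank at least two can fail to be tame.

We use semialgebraic choice and the dimension formula for semialgebraic maps [4]. All changes of linear coordinates below are chosen semialgebraically.

*Step 1: a zero at the origin.* Consider those $\varphi\in\Pi_{2k}(\mathbb R^n)$ for which $f:=\varphi-\varphi(0)-\nabla\varphi(0)\cdot s$ is nonnegative near $0$ and has there a non-tame zero of corank $r\ge2$. We claim that they lie in a semialgebraic set $\Sigma_n$, defined by conditions not involving the affine part, of codimension at least $7$, and at least $9$ if $n\ge3$.

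Corank $r$ has codimension $\binom{r+1}2$. Nonnegativity forces the cubic part of $f$ to vanish on the kernel of the Hessian, which is $\binom{r+2}3$ further conditions. The total is at least $16$ for $r\ge3$ and equals $7$ for $r=2$.

Let $r=2$ and $n\ge3$. Fix the Hessian, and choose linear coordinates $(t,y)$ in which

$$f=|t|^2+t\cdot\big(b_2(y)+b_3(y)\big)+t^\top M_1(y)\,t+a_4(y)+a_5(y)+\cdots.$$

Subscripts denote degrees of homogeneity, and $a_5=0$ if $k=2$. The omitted terms have weight at least $6$ when $y$ has weight $1$ and $t$ has weight $2$. The function $h$ of the Morse lemma is the local minimum of $f$ over $t$. Thus $h=h_4+h_5+O(|y|^6)$, with

$$h_4=a_4-\tfrac14|b_2|^2,\qquad h_5=a_5-\tfrac12b_2\cdot b_3+\tfrac14b_2^\top M_1b_2.$$

We have $h_4\ge0$, and the zero is not tame, so there are two cases.

If $h_4$ is positive definite, it has a repeated non-real factor and is the square of a quadratic form. This is two conditions on $a_4$.

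Otherwise $h_4(e)=0$ for some unit vector $e$. Then $h\ge0$ forces $\nabla h_4(e)=0$ and $h_5(e)=0$. For fixed $e$, the first equation is two conditions on $a_4$. The second does not involve $a_4$, and it is nontrivial because of the term $b_2\cdot b_3$. As $e$ has one parameter, the codimension again increases by at least two. This proves the claim.

*Step 2: zeros of $f_{\varphi,\lambda}$.* For $n\le8$ we have $\operatorname{codim}\Sigma_n>n$. Translations of the variable have $n$ parameters, so the translates of the elements of $\Sigma_n$ form a set of positive codimension.

*Step 3: the leading form.* Let $F=\varphi^{[0]}$ and $\lambda\ne0$, and let $z$ be a zero of $f=f_{F,\lambda}$. Then $z\ne0$, and by homogeneity we may take $|z|=1$. Fix $z$ and $\lambda=\nabla F(z)$. After a linear change of variables and multiplication by a positive constant, $z=e_n$ and

$$f=s_n^{2k}\big(1+G(\xi)\big)-2ks_n+2k-1,\qquad\xi=(s_1,\dots,s_{n-1})/s_n.$$

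The forms with the prescribed gradient at $z$ are parametrized by the polynomials $G\in\Pi_{2k}(\mathbb R^{n-1})$ without affine part. With $\gamma:=(1+G)^{-1/(2k-1)}$ and $v:=s_n/\gamma$,

$$f=\gamma\,(v^{2k}-2kv+2k-1)+(2k-1)(1-\gamma)=t_0^2+\Psi(G(\xi)).$$

Here $(t_0,\xi)$ are analytic coordinates at $z$, and $\Psi(\eta)=\eta+O(\eta^2)$ is analytic. In particular $G\ge0$ near $0$.

If $G=|t|^2+h(y)$ has a tame zero, then $\Psi(G)-\Psi(h)$ is $|t|^2$ times a positive analytic function, so $z$ is a tame zero of $f$. An isolated non-tame zero therefore forces $G\in\Sigma_{n-1}$. This set has codimension greater than $n-1$, while $z$ has $n-1$ parameters. So these forms also lie in a set of positive codimension.

A semialgebraic set of positive codimension lies in an algebraic hypersurface, and the proof is complete. $\square$

### 3.4 Remarks

**Remark 3.8.** If $\varphi_1$ is tame and independent of $x$, Proposition 3.6 applies on every mesh. If $x\mapsto\varphi_1(x,\cdot)$ is continuous on $\overline\Omega$ with tame values, it applies on all sufficiently fine meshes, with $\mathcal F$ the range of this map. Convexity of $\varphi_0(x,\cdot)$ is not used, although it is what makes $(\mathscr{MP}_{d,\kappa})$ a convex program.

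**Remark 3.9.** The constant in Proposition 3.6 comes from compactness, and we do not estimate it. For a fixed radius, Proposition 3.1 is weaker than the rate in [3]. Its content is the dependence on $\varrho$, which improves the convergence condition when $k\ge3$.

## 4 SHARPNESS AND ILLUSTRATIVE EXAMPLES

In this section $\varphi_1=\varphi\in\mathcal C$, $\varphi_0=0$ and $u_{\rm D}(x)=a\cdot x$, unless stated otherwise. We abbreviate $f_\lambda:=f_{\varphi,\lambda}$. The function

$$\varphi_{\kappa,\varrho}(a):=\min\{L(\varphi):L\in\mathcal L_\kappa(\varrho),\ L(s)=a\}$$

is finite and convex on $B_\varrho$. By Jensen's inequality, on every mesh,

$$\min(\mathscr{RP}_d)-\min(\mathscr{MP}_{d,\kappa})=|\Omega|\big(\varphi^{**}(a)-\varphi_{\kappa,\varrho}(a)\big).$$

By (2.4), the optimal measures are carried by the zeros of $f_\lambda$ with $\lambda\in\partial\varphi^{**}(a)$. By (2.5), all radii $\varrho\ge C\langle a\rangle$ are therefore admissible. Fix $\varrho_0=\varrho_0(\varphi)\ge4\sqrt n$ admissible for all $|a|\le1$, and define the worst error

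$$\mathcal E(\kappa,\varrho):=\sup_{|a|\le1}\big(\varphi^{**}(a)-\varphi_{\kappa,\varrho}(a)\big).$$

### 4.1 The role of the ratio $\kappa/\varrho$

As in Stengle's work [24], the lower bounds rest on growth estimates for the polynomials in a certificate. Norms of complex vectors are Hermitian from now on.

**Lemma 4.1.** *Let $F\in Q_\kappa(\varrho)$ satisfy $F\le A\langle s\rangle^{2k}$ on $\mathbb R^n$. Then on the complex polydisc $|s|_\infty\le\varrho/(4\sqrt n)$ there is a real holomorphic vector function $G$ such that $F=|G|^2$ at real points and*

$$|G(s)|\le C\sqrt A\,(1+|s|)^{nk}\exp\big(C(\kappa/\varrho)|\operatorname{Im}s|\big),\qquad C=C(n,k).$$

*Proof.* Write $F=|p|^2+g|p'|^2$, with $g=\varrho^2-\sum s_j^2$ and polynomial vectors $p,p'$. Put $r:=\varrho/(2\sqrt n)$ and $G_0:=(p,\varrho p')$. Then $|G_0|^2\le2F$ on $K_r$.

Substitute $s_j=r\sin(\theta_j/r)$. For each choice of signs, the function

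$$G_0(s(\theta))\prod_j\mathrm e^{\pm\mathrm i\kappa\theta_j/r}(\theta_j\pm\mathrm i)^{-k}$$

is bounded and holomorphic on the product of the half-planes $\pm\operatorname{Im}\theta_j\ge0$. Its norm is at most $\sqrt{2A}$ on $\mathbb R^n$, hence on the whole product by the maximum principle.

For $|s_j|\le r/2$, the inverse map $\theta_j=r\arcsin(s_j/r)$ satisfies $|\theta_j|\le2|s_j|$ and $|\operatorname{Im}\theta_j|\le2|\operatorname{Im}s_j|$. This proves the estimate for $G_0$. Since $|g-\varrho^2|\le\varrho^2/16$ on the polydisc, we may take $G:=(p,\sqrt g\,p')$. $\square$

**Proposition 4.2.** *Let $\varphi\in\mathcal C$.*

(i) *If every $f_\lambda$ is a sum of squares, then $\min(\mathscr{MP}_{d,k})=\min(\mathscr{RP}_d)$ for all meshes, all $\varphi_0$ and $u_{\rm D}$, and all admissible radii.*

(ii) *Otherwise there are $a\in\mathbb R^n$ and $c>0$ such that, whenever $k\le\kappa\le c\varrho$, the radius $\varrho$ is admissible for the datum $a\cdot x$ and $\varphi^{**}(a)-\varphi_{\kappa,\varrho}(a)\ge c$.*

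*Proof.* Part (i) follows from (2.3) and (2.4).

For (ii), let $f_\lambda$ not be a sum of squares, and let $a$ be one of its zeros. Then $\varphi^{**}(a)=\varphi(a)$ and $\nabla\varphi(a)=\lambda$. Admissibility holds for small $c$, because $\varrho\ge k/c$. If (ii) fails, there are sequences with $\kappa_j/\varrho_j\to0$ and

$$0\le\varepsilon_j:=\varphi(a)-\varphi_{\kappa_j,\varrho_j}(a)\to0.$$

Let $\lambda_j$ be a subgradient of $\varphi_{\kappa_j,\varrho_j}$ at $a$. By (2.2),

$$F_j:=\varphi-\varphi(a)-\lambda_j\cdot(s-a)+\varepsilon_j+1/j\in Q_{\kappa_j}(\varrho_j).$$

Nonnegativity of $F_j$ on $a+B_1$ forces $\lambda_j\to\lambda$. Hence $F_j\to f_\lambda$.

Take $G_j$ from Lemma 4.1 and put $T_j:=\varrho_j/(4\sqrt n\,\kappa_j)\to\infty$. Then $|G_j|\le CT_j^{nk}$ on the complex ball of radius $T_j$. By Cauchy's estimates, $G_j$ differs on $B_1$ by $O(1/T_j)$ from its Taylor polynomial of degree $nk$. Thus $f_\lambda$ is a limit of sums of squares in $\Pi_{2nk}$. That cone is closed, which is a contradiction. $\square$

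By Hilbert's theorem [9], case (i) always holds if $n=1$, $k=1$ or $n=k=2$. This includes the quartic examples of [17]. For all other $(n,k)$ there is a nonnegative polynomial in $\Pi_{2k}$ that is not a sum of squares. Adding a small multiple of $\langle s\rangle^{2k}$ and using closedness of the cone shows that case (ii) holds on a nonempty open subset of $\mathcal C$. For tame integrands in case (ii), the least order that is exact for all data lies between $c\varrho$ and $C\varrho$.

The two examples below use the following consequence of (2.2).

**Lemma 4.3.** *Let $\varrho\ge1$ and $\varepsilon>0$. If $f_\lambda$ has a zero $z\in B_{1/2}$ and $f_\lambda+\varepsilon\langle s\rangle^2\notin Q_\kappa(\varrho)$, then $\mathcal E(\kappa,\varrho)\ge\varepsilon$.*

*Proof.* By (2.2), some $L\in\mathcal L_\kappa(\varrho)$ satisfies $L(f_\lambda)\le-\varepsilon L(\langle s\rangle^2)\le-\varepsilon\langle b\rangle^2$, where $b=L(s)$. Put $L':=\langle b\rangle^{-2}L+(1-\langle b\rangle^{-2})\delta_z$. Then $a:=L'(s)$ lies in $B_1$, and

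$$L'(\varphi)=L'(f_\lambda)+\lambda\cdot a-\varphi^*(\lambda)\le\varphi^{**}(a)-\varepsilon.\qquad\square$$

### 4.2 An exceptional integrand in two dimensions

For $n=2$, each $f_\lambda$ has a certificate of some order on each disc [22]. Nevertheless, genericity cannot be dropped from our main result. The obstruction is a cusp, in the spirit of the singular obstructions in [7].

**Example 4.4.** *Let $\varphi=(s_1^2-s_2^3)^2+s_1^8+s_2^8$. For every $\sigma>0$ there is $c>0$ such that $\mathcal E(\kappa,\varrho)\ge c$ whenever $\varrho\ge\varrho_0$ and $4\le\kappa\le\sigma\varrho$.*

*Proof.* Let $\lambda=(0,-\tau^{14})$ with $\tau>0$ small. Since $\varphi\ge0$, and $\varphi\ge s_2^6$ for $s_2\le0$, we have $0\le\varphi^*(\lambda)\le\tau^{84/5}=o(\tau^{16})$. The zeros of $f_\lambda$ tend to $0$ with $\tau$. By Lemma 4.3, it suffices to find one small $\tau$ for which $F:=f_\lambda+\tau^{17}\langle s\rangle^2$ lies in none of the cones $Q_\kappa(\varrho)$ in question.

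Suppose there is none. Then Lemma 4.1 gives $F=|G|^2$ for all small $\tau$, with $G$ bounded on the unit polydisc independently of $\tau$. Put

$$\Gamma(\zeta):=\tau^{-8}G(\tau^3\zeta^3,\tau^2\zeta^2).$$

On $[-1,1]$ we have $|\Gamma|^2\to\zeta^2+\zeta^{16}$ uniformly as $\tau\to0$, and $\Gamma^{(8)}$ is bounded by Cauchy's estimates. Interpolation between these two bounds gives $|\Gamma''|\le C$. Since $\Gamma'(0)=0$, we get $|\Gamma(\zeta)|\le|\Gamma(0)|+C\zeta^2$. In the limit, $|\zeta|\le C\zeta^2$ on $[-1,1]$, which is false. $\square$

In particular, for convergence that is uniform in the data, the condition $\kappa/\varrho\to\infty$ from Proposition 3.1 cannot be weakened, even in the plane.

### 4.3 An open set of exceptional integrands from dimension nine on

**Proposition 4.5.** *Let $n\ge9$ and $k\ge2$. There is a nonempty open set $\mathcal U\subset\mathcal C$ such that, for each $\varphi\in\mathcal U$ and some $c=c(\varphi)>0$,*

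$$\mathcal E(\kappa,\varrho)\ge c\,(\varrho/\kappa)^{10}\qquad\text{whenever }\varrho\ge\varrho_0\text{ and }\kappa\ge\max(k,\varrho).$$

*Since $\mathcal E$ is nonincreasing in $\kappa$, no order is exact for all $|a|\le1$.*

*Proof.* The idea is to find slopes $\lambda$ for which $f_\lambda$ nearly vanishes on a small ellipse and has a fifth harmonic there. Squares of quadratic polynomials cannot produce such a harmonic.

*Step 1: a degenerate point that survives perturbation.* Write $s=(y,t)\in\mathbb R^2\times\mathbb R^{n-2}$ and set

$$(\ell_1,\dots,\ell_7):=(t_1-y_1^2,\ t_2-y_1y_2,\ t_3-y_2^2,\ t_4-y_1t_1,\ t_5-y_2t_1,\ t_6-y_1t_3,\ t_7-y_2t_3),$$

with $\ell_i:=t_i$ for $i>7$. Let

$$\varphi^\circ:=|\ell|^2+|y|^4+y_1^3t_1+|t|^4,$$

and add $|s|^{2k}$ if $k\ge3$. Since $|y_1^3t_1|\le\frac34y_1^4+\frac14t_1^4$, the polynomial $\varphi^\circ$ is coercive and positive away from $0$.

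For $\varphi$ near $\varphi^\circ$ and small $y\in\mathbb R^2$, $\mu\in\mathbb R^7$, let $T(y,\mu)$ be the local minimizer near $0$ of $t\mapsto\varphi(y,t)-\sum_{i\le7}\mu_it_i$. Let $h(y,\mu)$ be the minimal value. Both are analytic in $(y,\mu,\varphi)$, and $\partial h/\partial\mu_i=-T_i$.

For $\varphi=\varphi^\circ$ and $\mu=0$ we have $T=O(|y|^2)$. Stationarity in the coordinates $(y,\ell)$ then gives $\ell=-\frac12y_1^3e_1+O(|y|^6)$. Hence, modulo $O(|y|^6)$,

$$\begin{gathered}h=|y|^4+y_1^5,\qquad T_1=y_1^2-\tfrac12y_1^3,\quad T_2=y_1y_2,\quad T_3=y_2^2,\\ T_4=y_1T_1,\quad T_5=y_2T_1,\quad T_6=y_1y_2^2,\quad T_7=y_2^3.\end{gathered}\tag{4.1}$$

We require that the terms of degrees $2$, $3$ and $4$ of $y\mapsto h(z+y,\mu)$ add up to $q(y)^2$, where $q$ is a quadratic form. These are $12$ equations for the $2+7+3$ unknowns $(z,\mu,q)$. For $\varphi^\circ$ they are solved by $(0,0,|y|^2)$.

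The linearized equations say that the terms of degrees $2$ to $4$ of $\dot z\cdot\nabla h-\sum\dot\mu_iT_i$ add up to $2|y|^2\dot q$. Degree two gives $\dot\mu_1=\dot\mu_2=\dot\mu_3=0$. Degree three gives $\dot\mu_4=\dot\mu_6=4\dot z_1$ and $\dot\mu_5=\dot\mu_7=4\dot z_2$. Degree four then gives

$$y_1^3\,(7\dot z_1y_1+2\dot z_2y_2)=2|y|^2\dot q.$$

The left side is divisible by $|y|^2$ only if $\dot z=0$. So the linearization is invertible. For each $\varphi$ near $\varphi^\circ$, the implicit function theorem gives $(z,\mu_0,q)$ near $(0,0,|y|^2)$ with

$$h(z+y,\mu_0)=\text{affine}+q(y)^2+h_5(y)+O(|y|^6).$$

The form $q$ is positive definite. The quintic form $h_5$ is close to $y_1^5$, so it is not divisible by $q$.

*Step 2: a family of slopes.* By (4.1) and continuity, the $3$-jets at $y=0$ of $1,y_1,y_2$ and $T_i(z+y,\mu_0)$, $i\le7$, form a basis of $\Pi_3(\mathbb R^2)$. Choose $b\in\mathbb R^7$ such that

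$$\sum_ib_iT_i(z+y,\mu_0)=\text{affine}+2q(y)+O(|y|^4),$$

and put $\mu:=\mu_0+\tau^2b$ for small $\tau>0$. Taylor expansion in $\mu$ gives an affine function $A_\tau$ with

$$h(z+y,\mu)-A_\tau(z+y)=(q(y)-\tau^2)^2+h_5(y)+O\big((|y|+\tau)^6\big).\tag{4.2}$$

Indeed, the errors are $O(|y|^6+\tau^2|y|^4+\tau^4|y|^2)$, uniformly for $\varphi$ near $\varphi^\circ$.

The right side of (4.2) is $O(\tau^5)$ where $q\le2\tau^2$. Where $q\ge2\tau^2$, it is at least $q^2/4-C|y|^5$, which is positive on a fixed neighbourhood of $0$. Consider

$$F_\tau(y,t):=\varphi(y,t)-\sum_{i\le7}\mu_it_i-A_\tau(y).$$

We have shown that its minimum over a fixed small product neighbourhood $N\subset B_{1/2}$ of the origin is $O(\tau^5)$. As $(\varphi,\tau)\to(\varphi^\circ,0)$, we have $F_\tau\to\varphi^\circ$ in $\Pi_{2k}$. Thus $F_\tau\ge c>0$ outside $N$, for $\tau$ small and $\varphi$ in an open neighbourhood $\mathcal U$ of $\varphi^\circ$. Consequently $F_\tau-\min F_\tau=f_\lambda$ for some $\lambda=\lambda(\tau)$, where $\min F_\tau=O(\tau^5)$, and $f_\lambda$ has a zero in $B_{1/2}$.

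Fix $\varphi\in\mathcal U$. Put $F:=f_\lambda+\tau^5\langle s\rangle^2$ and $Y(y):=(z+y,T(z+y,\mu))$. By (4.2), with a constant $c_\tau=O(\tau^5)$,

$$F(Y(y))=(q(y)-\tau^2)^2+h_5(y)+c_\tau+O\big((|y|+\tau)^6\big).\tag{4.3}$$

*Step 3: the fifth harmonic.* Let $\sigma:=\kappa/\varrho\ge1$ and $\tau:=\varepsilon\sigma^{-2}$, with $\varepsilon$ small. Suppose that $F\in Q_\kappa(\varrho)$. Take $G$ from Lemma 4.1 and put $\Gamma:=G\circ Y$. The constants below do not depend on $\varepsilon,\kappa,\varrho$.

On a fixed complex ball $|y|\le\delta$, the map $Y$ is real holomorphic and Lipschitz, with values in the unit polydisc. So $|\Gamma(y)|\le C\exp(C_1\sigma|\operatorname{Im}y|)$ there. At real points, (4.3) gives $|\Gamma(y)|\le C(|y|+1/\sigma)^2$. For each real unit vector $e$, the function

$$\zeta\mapsto\Gamma(\zeta e)\,\mathrm e^{\mathrm iC_1\sigma\zeta}\,(\zeta+\mathrm i/\sigma)^{-2}$$

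is therefore bounded by $C$ on the boundary of the upper half-disc of radius $\delta$, and hence inside it. By reflection, $|\Gamma(\zeta e)|\le C\sigma^{-2}$ for $|\zeta|\le\delta/\sigma$. Let $\Gamma_2$ be the quadratic Taylor polynomial of $\Gamma$ at $0$. Cauchy's estimates give

$$|\Gamma(y)-\Gamma_2(y)|\le C\sigma|y|^3\qquad\text{for real }|y|\le\delta/(2\sigma).$$

Parametrize the ellipse $q=1$ by $w(\theta)$, a linear image of $(\cos\theta,\sin\theta)$. By (4.3), $|\Gamma(\tau w)|\le C\tau^{5/2}$. Therefore

$$|\Gamma_2(\tau w(\theta))|^2=\tau^5h_5(w(\theta))+c_\tau+O\big(\tau^6+\sigma\tau^{11/2}+\sigma^2\tau^6\big).$$

The left side is a trigonometric polynomial of degree at most four. The fifth Fourier coefficient of $h_5(w(\theta))$ is nonzero, because $q$ does not divide $h_5$. Comparing fifth coefficients gives

$$1\le C(\tau+\sigma\tau^{1/2}+\sigma^2\tau)\le3C\sqrt\varepsilon.$$

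This is false for a fixed small $\varepsilon$. Hence $F\notin Q_\kappa(\varrho)$, and Lemma 4.3 yields $\mathcal E(\kappa,\varrho)\ge\tau^5=\varepsilon^5(\varrho/\kappa)^{10}$. $\square$

## APPENDIX: WEIGHTED POLYNOMIAL ESTIMATES ON LARGE CUBES

The first lemma below is a weighted form of the polynomial kernel method of [2, 6, 15], and the second is a weighted Jackson estimate. The weights are what keep the degrees linear in $\varrho$.

We use the substitution $s_i=\varrho\cos\theta_i$. For $\gamma\in\mathbb R$, the weight $w_\gamma(\theta):=\langle s(\theta)\rangle^\gamma$ satisfies

$$w_\gamma(\theta+\eta)\le w_\gamma(\theta)\,(1+D|\eta|)^{|\gamma|}\qquad\text{if }D\ge\varrho.\tag{A.1}$$

Fix a real Schwartz function $v$ on $\mathbb R^n$, even in each variable, whose Fourier transform equals $1$ on $[-1,1]^n$ and vanishes outside $[-2,2]^n$. Put $v_D(\eta):=D^nv(D\eta)$.

**Lemma A.1.** *Let $D\ge\varrho\ge1$ and $0<\varepsilon\le1$. Let $R$ be a polynomial of degree at most $D$ with $\varepsilon\langle s\rangle^\gamma\le R\le\langle s\rangle^\gamma$ on $K_\varrho$. Then $R\in Q_\kappa(\varrho)$ for all $\kappa\ge C(n,\gamma)D\varepsilon^{-1/2}$.*

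*Proof.* Consider the space of real trigonometric polynomials $p$ of degree at most $D$ in each variable, with the norm $\|p\|:=\sup|p|/w_\gamma$. Since $p=v_D*p$, (A.1) gives $\|\partial_i\partial_jp\|\le CD^2\|p\|$.

Fix an integer $l$ with $2l>|\gamma|+3$. For an integer $N\ge D$, let $J$ be the probability density on $[-\pi,\pi]^n$ proportional to

$$\prod_i\Big(\sum_{|j|\le N}\cos j\eta_i\Big)^{2l}.$$

It is even, and $\int|\eta|^\alpha J\,\mathrm d\eta\le CN^{-\alpha}$ for $0\le\alpha\le|\gamma|+2$. Taylor's formula and (A.1) give, for periodic convolution,

$$\|J*p-p\|\le C(D/N)^2\|p\|.$$

Choose $N\le CD\varepsilon^{-1/2}$ so that the factor is at most $\varepsilon/2$. By the Neumann series, $R(s(\theta))=(J*p)(\theta)$ for some $p$ with $\|p-R\circ s\|\le\varepsilon$. In particular $p\ge0$. Each translate of $J$ is a square, so $R\circ s$ is a sum of squares of trigonometric polynomials of degree at most $lN$ in each variable.

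Average this identity over all sign changes $\theta_i\mapsto\pm\theta_i$. It becomes a sum of terms

$$p_I(s)^2\prod_{i\in I}(\varrho^2-s_i^2),\qquad I\subset\{1,\dots,n\},\quad\deg p_I\le nlN-|I|.$$

Since $\varrho^2-s_i^2\in Q_1(\varrho)$, (2.1) gives $R\in Q_{nlN}(\varrho)$. $\square$

**Lemma A.2.** *Let $M\ge1$ be an integer, and let $b$ be smooth with $|\partial^\alpha b|\le A\langle s\rangle^{-|\alpha|}$ for $|\alpha|\le M$. For $D\ge\varrho\ge1$, there is a polynomial $\psi$ of degree at most $2nD$ such that*

$$|\psi-b|\le C(n,M)\,A\,(\varrho/D)^M\langle s\rangle^{-M}\qquad\text{on }K_\varrho.$$

*Proof.* Let $\tilde b(\theta):=b(s(\theta))$. Since $\langle s\rangle\le\sqrt{n+1}\,\varrho$ on $K_\varrho$, the chain rule bounds the derivatives of $\tilde b$ of order $M$ by $CA\varrho^Mw_{-M}$.

The function $v_D*\tilde b$ is a trigonometric polynomial, even and of degree at most $2D$ in each variable. So it equals $\psi(s(\theta))$ for a polynomial $\psi$ of the required degree. The kernel $v$ has integral one, and all its other moments vanish. Taylor's formula and (A.1) give

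$$|v_D*\tilde b-\tilde b|\le CA\varrho^Mw_{-M}\int_{\mathbb R^n}|v_D(\eta)|\,|\eta|^M(1+D|\eta|)^M\,\mathrm d\eta\le CA(\varrho/D)^Mw_{-M}.\qquad\square$$
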